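# Block Coherence and the Sampling Threshold of an Incoherent Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherence bounds the number of uniform samples needed by the Nyström method and by compressed sensing, but it does not determine that number. If one sample must serve every choice of $r$ vectors from an $n$-dimensional basis of bounded coherence, the known bounds leave a gap of a factor $\log r$, and the upper end is attained by the Hadamard basis. We determine the threshold of every such basis, for $2\le r\le\sqrt n$, up to a factor $O((\log\log n)^4)$. It is $r(\log n+\bar\mu^2)$, where the *block coherence* $\bar\mu$ measures submatrices with only polylogarithmically many rows. The main step shows that every incoherent basis is sampled almost as efficiently as by a Gaussian matrix, once values within a polylogarithmic factor of the largest possible are clipped. We derive Nyström bounds that hold for all spectra at once, and a formula for the threshold of the Fourier basis of any finite abelian group.

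## 1 Introduction

Many algorithms for large matrices look only at a uniform sample of coordinates. The Nyström method rebuilds a kernel matrix from a few columns, and compressed sensing rebuilds a signal from a few entries. Talwalkar and Rostamizadeh (2010) connected the two. Using a theorem of Candès and Romberg (2007), they showed that $O(\mu^2r\log r)$ columns recover a rank-$r$ matrix of coherence $\mu$. Gittens (2011) extended the analysis to full-rank matrices.

These guarantees fix the $r$ singular vectors before the sample is drawn. Often, however, one sample is reused for many matrices with a common eigenbasis, as when a stationary kernel or a graph kernel is tuned after its columns have been chosen. The sample should then preserve norms on the span of *every* $r$ basis vectors. This is the restricted isometry property of Candès and Tao (2006).

For bounded coherence, the sufficient sample size was reduced by Rudelson and Vershynin (2008), Bourgain (2014) and Haviv and Regev (2016), among others. Burstein *et al.* (2026) recently reached $O(r\log r\log(n/r))$ for flat orthogonal transforms. Gaussian measurements need only $O(r\log(n/r))$, but the extra logarithm cannot be removed in general. To see why, take the Hadamard basis and a subgroup $H$ of $r$ characters. The function

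$$f=r^{-1/2}\sum_{\chi\in H}\chi=\sqrt r\,\mathbf 1_{H^\perp}\tag{1}$$

is supported on a $1/r$ fraction of the coordinates. There are so many subgroups that a sample of size $c\,r\log r\log(n/r)$ misses one of these supports (Błasiok *et al.*, 2019; see also Rao, 2019). The worst case is therefore understood. Coherence alone does not say which bases behave this way.

In this work we answer that question for every basis of bounded coherence. There are three contributions.

* Theorem 3 shows that tall, narrow peaks like (1) are essentially the only source of the extra logarithm. In any basis, $O(\mu^2r\log n(\log\log n)^4)$ samples preserve the norms of all $r$-sparse unit functions clipped at height $\mu\sqrt r/\mathrm{polylog}\,n$.
* Theorem 5, our main result, bounds the threshold of each basis from above and below in terms of its block coherence.
* Theorem 7 evaluates the threshold for every finite abelian group in terms of its number of small subgroups.

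Section 2 gives the definitions, Section 3 proves the general bounds, and Section 4 applies them to two families of bases.

## 2 Preliminaries

Let $V\in\mathbb C^{n\times n}$ be unitary. We regard its rescaled columns $\phi_s=\sqrt n\,V^{(s)}$ as functions on $[n]$. We write $P$ for the uniform average over $[n]$, and $P_l$ for the average over independent uniform indices $a_1,\dots,a_l$. Norms of functions refer to $P$, matrix norms are spectral, and functions act as diagonal matrices. Let

$$\mathcal F_r=\Big\{f=\sum_sx_s\phi_s:\ |\operatorname{supp}x|\le r,\ \|x\|_2\le1\Big\},$$

and let $f_U$ denote the part of this sum with $s\in U$.

Throughout, $\Lambda=\log n$ and $L=\log\log n$. The constants $C,c>0$ may change from line to line, and subscripts show their dependence on fixed parameters. We assume that $n$ is large in terms of those parameters.

### 2.1 Nyström method

For a positive semidefinite (PSD) matrix $G$ and the set $I$ of sampled indices, the Nyström approximation is $\widetilde G=G_{\cdot,I}\,G_{I,I}^+\,G_{I,\cdot}$. We call the sample *$\delta$-isometric* if

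$$\sup_{f\in\mathcal F_r}\big|P_l|f|^2-P|f|^2\big|\le\delta .$$

The *threshold* $l^*(V,r)$ is the least $l$ for which the sample is $\frac12$-isometric with probability at least $\frac12$.

### 2.2 Coherence

The coherence of $V$ is $\mu=\sqrt n\max_{a,s}|V_{as}|$. We replace single entries by short blocks of a small sample.

**Definition 1** (Block coherence)**.** *For $t=\lceil\Lambda^{66}\rceil$ and independent uniform indices $a_1,\dots,a_r$, let*

$$\bar\mu^2(V,r)=\frac1r\,\mathbb E\max_{T\subseteq[r],\,|T|\le t}\ \max_{f\in\mathcal F_r}\ \sum_{i\in T}|f(a_i)|^2 .$$

The maximum is the largest squared norm of a block of $\sqrt n\,V$ with at most $t$ sampled rows and $r$ columns. It lies between $r$ and $t\mu^2r$. It can be computed within a factor 4 by enumerating $T$ and a $\frac12$-net of unit vectors in $\mathbb C^T$, and sorting the columns for each. Thus $\bar\mu$ can be estimated in quasi-polynomial time.

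Every $f\in\mathcal F_r$ is bounded by $B=\mu\sqrt r$. With $\chi_s=\phi_s/\mu$ and $z=x/\sqrt r$, we have

$$f=B\sum_sz_s\chi_s,\qquad|\chi_s|\le1,\qquad\|z\|_1\le1,\qquad\|z\|_2^2\le1/r .$$

For a vector $w\in\mathbb C^n$, put $\hat w(s)=\sum_aw(a)\chi_s(a)$. Unitarity gives

$$\sum_s|\hat w(s)|^2\le n\mu^{-2}\|w\|_1\|w\|_\infty .\tag{2}$$

We use the levels $\lambda_j=2^{-j}B$ for $0\le j\le j_1=\lceil3\Lambda\rceil$. The *clipping level* $\tau=\lambda_{j_0}$ is the largest of these not exceeding $B/\Lambda^{32}$.

## 3 Low-coherence bounds

### 3.1 Nyström method bound

We first record what a good sample gives for the Nyström method. The sparsification step in the proof is standard (see Oliveira, 2016).

**Theorem 1.** *Suppose that $P_l|f|^2\ge\frac12P|f|^2$ on $\mathcal F_{16r}$ and that $P_l|\phi_s|^2\le2$ for all $s$. Then every PSD matrix $G$ diagonalized by $V$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, satisfies*

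$$\|G-\widetilde G\|\le\frac1r\sum_{i>r}\sigma_i .$$

*In particular, every such $G$ of rank at most $r$ is recovered exactly.*

*Proof.* The error is the maximum of $\|x\|_2^2$ over $x=V^*G^{1/2}y$, where $\|y\|_2\le1$ and $G^{1/2}y$ vanishes on $I$. Fix such an $x\ne0$. Let $x'$ be the average of $16r$ independent vectors, each equal to $\|x\|_1\operatorname{sign}(x_s)e_s$ with probability $|x_s|/\|x\|_1$. Then $\mathbb Ex'=x$, and

$$\tfrac12\|x\|_2^2\le\mathbb E\,P_l\Big|\sum_sx'_s\phi_s\Big|^2\le\frac{2\|x\|_1^2}{16r}.$$

If $S$ indexes the $r$ largest eigenvalues, then $\|x\|_1\le\sqrt r\|x\|_2+\|x_{S^c}\|_1$. Hence $\|x\|_2\le\|x_{S^c}\|_1/\sqrt r$. Cauchy–Schwarz gives $\|x_{S^c}\|_1^2\le\sum_{i>r}\sigma_i$. □

### 3.2 Describing a sparse function

To bound the threshold we approximate each $f\in\mathcal F_r$ by functions from small families. A *word* is an integer in $[0,n^{10}]$. An object is *described by $m\ge1$ words* if it is obtained from a list of at most $m$ words by a fixed rule that depends neither on $f$ nor on the sample. There are at most $e^{Cm\Lambda}$ such objects. Descriptions can be concatenated, using separators, at the cost of a constant factor.

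For a level $\lambda$ and an integer $1\le q\le\Lambda$, we write

$$\rho=\lambda/B,\qquad K=\rho^{-2},\qquad p=\Lambda^{-q}\lambda^{-2}.$$

The aim is to approximate $f$ within $C\lambda$ outside a set of measure $Cp$. Maurey's method of sampling terms of $f$ uses $K\log(1/p)$ words. We will use about $K\log(1/(p\lambda^2))=KqL$, and this saving is what removes the logarithm.

### Known supports

The first lemma is the mistake bound for multiplicative weights (cf. Littlestone, 1988). Entropic descent was applied to restricted isometry by Burstein *et al.* (2026).

**Lemma 1.** *Let $\|z\|_1\le1$, let $U_1\subseteq U_2\subseteq\cdots$ have size at most $M$, and let $0<\varepsilon_j\le1$. There are functions $g_j$ and integers $m_j$ with*

$$\Big\|\sum_{s\in U_j}z_s\chi_s-g_j\Big\|_\infty\le\varepsilon_j,\qquad\sum_j\varepsilon_j^2m_j\le C\log(2+M\|z\|_2^2).$$

*Given $M$ and the $U_i,\varepsilon_i$ for $i\le j$, the function $g_j$ is determined by lists of $m_1,\dots,m_j$ pairs, each consisting of a row and a fourth root of unity. The same holds on any subset of the rows, and with rows and columns exchanged.*

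*Proof.* Splitting real and imaginary parts, write $z_s/2=\sum_{\omega^4=1}\omega\,\pi(s,\omega)$ with $\pi\ge0$. Assign the pairs $(s,\omega)$ to $4M$ slots, in the order in which $s$ enters the sets $U_j$. Put the remaining mass on one extra slot, so that $\pi$ is a probability vector.

Start from the vector $\pi'$ with mass $\frac12$ on the extra slot and $1/(8M)$ on each other slot. By Jensen's inequality, $\mathrm{KL}(\pi\|\pi')\le\log(2+2M\|z\|_2^2)$.

At stage $j$, a slot $(s,\omega)$ with $s\in U_j$ carries the function $X=\omega\chi_s$, and all other slots carry $X=0$. Suppose that $|\mathbb E_\pi X(a)-\mathbb E_{\pi'}X(a)|>\varepsilon_j/2$ at some row $a$. Choose a fourth root $\omega'$ such that $\omega'$ times this difference has real part above $\varepsilon_j/4$. Multiply $\pi'$ by $\exp(\frac{\varepsilon_j}4\operatorname{Re}\omega'X(a))$ and normalize. By Hoeffding's lemma, the divergence drops by at least $\varepsilon_j^2/32$. When no such row remains, set $g_j=2\mathbb E_{\pi'}X$ and start the next stage. □

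In particular, given $U$, an approximation of $f_U$ with uniform error $\lambda$ is described by

$$CK\log(2+|U|/r)\ \text{ words.}\tag{3}$$

We next find a suitable $U$. Call a set $A$ *heavy* if $P(A)>p$ and $A=\{|f|>\lambda\}$ for some $f\in\mathcal F_r$.

**Lemma 2.** *Suppose that for every heavy $A$ there is a set $T$, described by $D$ words, with $|A\cap T|\ge\max(e^{-u}|A|,\,e^{-D}|T|)$. Then each $f\in\mathcal F_r$ has a set $U$, described by $CKD$ words, with*

$$|U|\le Ce^u\Lambda^qr,\qquad P(|f_{U^c}|>\lambda)\le p .$$

*The hypothesis always holds with $T=[n]$, $u=0$ and $D=\Lambda$.*

*Proof.* Let $\nu=|z|$, a measure of mass at most 1, and start from $U=\emptyset$. Suppose that $A=\{|f_{U^c}|>\lambda\}$ is heavy. Let $w$ be supported on $A\cap T$, with modulus $1/|A\cap T|$ and the phase of $\overline{f_{U^c}}$. Then $\sum_{s\notin U}\nu(s)|\hat w(s)|>\rho$.

As $\theta$ ranges over the powers of two in $[\rho/4,1]$, we have $|\hat w|\le\rho/4+\sum_\theta\theta\mathbf 1_{|\hat w|\ge\theta}$. Hence some $\theta$ satisfies

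$$\nu\{s\notin U:|\hat w(s)|\ge\theta\}\ge\rho^2/(16\theta^2).$$

Lemma 1, with known support $T$, describes a function $W$ with $\|W-\hat w\|_\infty\le\theta/4$ in $CD\theta^{-2}$ words. Add $\{|W|\ge\theta/2\}$ to $U$. This set contains $\{|\hat w|\ge\theta\}$, and by (2) it has at most $16\theta^{-2}e^u\Lambda^q\rho^2r$ elements.

Repeat until $A$ is no longer heavy. The newly covered masses sum to at most 1, so $\sum\theta^{-2}\le16K$ over all rounds. Both bounds follow. □

### Sampling noise

We now show that the set on which Maurey's estimate fails is almost orthogonal to any subspace that the sampled functions scatter. We use the matrix Freedman inequality.

**Theorem 2** (Tropp, 2011)**.** *Let $(M_j)$ be a Hermitian $d\times d$ martingale with $M_0=0$, increments of norm at most $b$, and predictable quadratic variation of norm at most $v$. Then*

$$\Pr\big(\max_j\lambda_{\max}(M_j)\ge h\big)\le d\exp\Big(-\frac{h^2/2}{v+bh/3}\Big).$$

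**Lemma 3.** *Let $\zeta$ be a random function with $|\zeta|\le1$ on a set of at most $n^2$ points, and put $\mathcal TQ=\frac12\mathbb E(\zeta Q\bar\zeta+\bar\zeta Q\zeta)$. Let $0<\rho\le\Lambda^{-2}$, $1\le R\le\Lambda^2$ and $J=\lceil8(R+2)/\rho^2\rceil$. For independent copies $\zeta_j$, define*

$$Y=\frac1J\sum_{j\le J}(\zeta_j-\mathbb E\zeta),\qquad Z=\{|Y|\ge\rho\}.$$

*Each point lies in $Z$ with probability at most $2e^{-R}$. If $0\preceq Q\preceq I$ and $\|\mathcal T^iQ\|\le e^{-R}$ for some $i\le\Lambda^2$, then with probability at least $1-1/n$,*

$$\|\mathbf 1_ZQ\mathbf 1_Z\|\le4\Lambda^{4i}e^{-R}.$$

*Proof.* Put $\beta=J\rho/2$, and for $y\in\mathbb C$ let

$$e(y)=\sum_{\omega^4=1}\exp\big(\beta(\operatorname{Re}\omega y-\rho/2)\big),\qquad\psi(y)=\frac{e(y)}{1+e(y)}.$$

Then $\psi\ge\frac12$ when $|y|\ge\rho$. Hoeffding's lemma gives $\mathbb E\psi(Y)\le4e^{-J\rho^2/8}\le e^{-R}$ at each point, which proves the first claim.

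The first and second directional derivatives of $\psi$ are bounded by $\beta\psi$ and $3\beta^2\psi$. Removing one summand from $Y$ therefore changes $\psi(Y)$ by a factor of at most $e^\rho$. Let $u_j=\mathbb E[\psi(Y)\mid\zeta_1,\dots,\zeta_j]$. Taylor expansion in the $j$th summand gives

$$u_j-u_{j-1}=\operatorname{Re}\big(c_j(\zeta_j-\mathbb E\zeta)\big)+d_j,\qquad|c_j|\le\rho u_{j-1},\qquad|d_j|\le C\rho^2u_{j-1},$$

where $c_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$.

Write $\|u\|_Q=\|Q^{1/2}uQ^{1/2}\|$. If $|c|\le u$, then $\|Q^{1/2}c\,Q'^{1/2}\|^2\le\|u\|_Q\|u\|_{Q'}$ for all PSD $Q,Q'$. Both $\mathbb E\zeta Q\bar\zeta$ and $\mathbb E\bar\zeta Q\zeta$ are at most $2\mathcal TQ$. So for $X=Q^{1/2}c_j\zeta_jQ^{1/2}$, the conditional expectations of $XX^*$ and $X^*X$ have norm at most $2\rho^2\|u_{j-1}\|_Q\|u_{j-1}\|_{\mathcal TQ}$. Centering $X$ only decreases them. Thus, for any PSD $Q$, the increments $\Delta_j=Q^{1/2}(u_j-u_{j-1})Q^{1/2}$ satisfy

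$$\begin{aligned}\|\Delta_j\|&\le C\rho\|u_{j-1}\|_Q,\\ \|\mathbb E_{j-1}\Delta_j^2\|&\le C\rho^2\|u_{j-1}\|_Q\|u_{j-1}\|_{\mathcal TQ}+C\rho^4\|u_{j-1}\|_Q^2 .\end{aligned}\tag{4}$$

For $0\le k\le i$, put $Q_k=\mathcal T^kQ\preceq I$ and $h_k=2e^{-R}\Lambda^{4(i-k)}$. Initially $\|u_0\|_{Q_k}\le h_k/2$. Stop at the first $j$ for which $\|u_j\|_{Q_k}>h_k$ for some $k$. This cannot happen for $k=i$, because $u_j\le1$.

For $k<i$, we use (4) and $J\rho^2\le C\Lambda^2$. The stopped martingale for $Q_k$ has increments at most $C\Lambda^{-2}h_k$ and predictable variation at most $C\Lambda^{-2}h_k^2$. By Theorem 2, the probability of stopping is at most $in^2e^{-c\Lambda^2}\le1/n$. Otherwise $\|\mathbf 1_ZQ\mathbf 1_Z\|\le2\|u_J\|_Q\le2h_0$. □

### One level

The following lemma is the core of the argument.

**Lemma 4.** *Each $f\in\mathcal F_r$ has an approximation $g$, described by $C(KqL+\Lambda^{61})$ words, with $P(|f-g|>C\lambda)\le Cp$.*

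*Proof.* We may assume that $p<1$. We may also assume that $\rho\le\Lambda^{-2}$, since otherwise (3) with $U=[n]$ suffices. Put $\nu=|z|$, and call $w$ *$\alpha$-flat* if $\|w\|_1\le1$ and $\|w\|_\infty\le1/(\alpha n)$.

*Step 1: remove the structured part.* Let $\eta=\frac12\Lambda^{-20}$ and $p_1=\Lambda^{-20q}B^{-2}$, and start from $U=\emptyset$. Suppose that some $p_1$-flat $w$ has $\nu\{s\notin U:|\hat w(s)|\ge\eta\}\ge\eta$. Approximate $\hat w$ within $\eta/4$ by Lemma 1, and add to $U$ the set where the approximation has modulus at least $\eta/2$.

This can be repeated at most $1/\eta$ times. The final $U$ is described by $C\Lambda\eta^{-3}\le C\Lambda^{61}$ words, and (2) gives $|U|\le16\eta^{-3}\Lambda^{20q}r$. By (3), approximating $f_U$ costs a further $CKqL$ words.

Now every $z'$ supported outside $U$ with $|z'|\le\nu$ satisfies

$$P\Big(\Big|\sum_sz'_s\chi_s\Big|>\Lambda^{-20}\Big)\le p_1 .\tag{5}$$

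Otherwise uniform weights on this level set, with conjugate phases, would give a $p_1$-flat $w$ with $\sum_{s\notin U}\nu(s)|\hat w(s)|>2\eta$, and the process would have continued.

*Step 2: find one witness for the remaining support.* Consider

$$\rho\sum_{s\notin U}\theta_s|z_s|+\operatorname{Re}\sum_{s\notin U}(1-\theta_s)z_s\hat w(s),$$

minimized over $\theta_s\in[0,1]$ and maximized over $p$-flat $w$. Fix a saddle point $(\theta,w)$, and put $F=B\sum_{s\notin U}\theta_sz_s\chi_s\in\mathcal F_r$.

The value is at most $\rho$, as $\theta\equiv1$ shows. Testing against level sets as in Step 1 gives $P(|f_{U^c}-F|>\lambda)\le p$. Minimality of $\theta$ gives $|\hat w(s)|\ge\rho$ whenever $\phi_s$ occurs in $F$. It remains to describe $F$.

*Step 3: sample on both sides.* As in Lemma 1, let $\zeta$ be a random function on the rows, equal to some $\omega\chi_s$ or to zero, with mean $F/(2B)$. The index $s$ has probability $\nu'(s)\le\theta_s\nu(s)$. Similarly, let $\zeta'$ be a random function on the columns, equal to some $s\mapsto\omega\chi_s(a)$ or to zero, with mean $\hat w/2$. The row $a$ has probability at most $|w(a)|$.

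The map $\mathcal T$ of $\zeta$ is the entrywise product with the PSD matrix

$$\kappa(a,b)=\operatorname{Re}\sum_s\nu'(s)\chi_s(a)\overline{\chi_s(b)} .$$

Its entries are bounded by 1. Each column has mean square at most $B^{-2}$, and by (5) its modulus exceeds $\Lambda^{-20}$ on a set of measure at most $p_1$. Let $\Xi$ be the entrywise power of $\kappa$ of order $3q$. Bounding its absolute row sums gives

$$\|\Xi\|\le2np_1 .\tag{6}$$

We will use the bound $\|M\circ Q\|\le\|M\|\max_a\|Q_{aa}\|$ for PSD $M$ and $Q$, where the entries of $Q$ may be blocks. It follows from $M\preceq\|M\|I$ and the Schur product theorem.

Write $\Pi_S=V\mathbf 1_SV^*$. By (2), the set $S^+=\{|\hat w|\ge\rho/4\}$ has at most $16\Lambda^qr$ elements. Hence (6) gives

$$\|\Xi\circ\Pi_{S^+}\|\le32\Lambda^{-19q},\qquad\|\Xi\circ\Pi_{\{s\}}\|\le2\mu^2p_1\ \text{ for all }s.\tag{7}$$

Write $\Xi=\sum_{k\le n}v_kv_k^\top$ with real $v_k$, and stack the matrices $V^*\operatorname{diag}(v_k)$ into a matrix $\Phi$ with rows indexed by $(s,k)$. Then $\Phi^*\mathbf 1_S\Phi=\Xi\circ\Pi_S$, where functions of $s$ act on the first index. In particular $Q'=\Phi\Phi^*\preceq I$.

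The map $\mathcal T'$ of $\zeta'$ multiplies the $(s,s')$ blocks of $Q'$ by the entries of a PSD matrix of norm at most $n\mu^{-2}\|w\|_\infty\le1/(\mu^2p)$. The diagonal blocks of $Q'$ are bounded by (7). Therefore

$$\|\mathcal T'Q'\|\le2p_1/p\le\Lambda^{-18q}.$$

Apply Lemma 3 to $\zeta'$ and $Q'$, with accuracy $\rho/8$, $R=18qL$ and $i=1$. Let $W$ be twice the sample mean, and put

$$S=\{|W|\ge\rho/2\},\qquad Z'=\{|W-\hat w|\ge\rho/4\}.$$

Then $S\subseteq S^+\cup Z'$, and every index of $F$ outside $S$ lies in $Z'$. The lemma bounds $\|\Xi\circ\Pi_{Z'}\|=\|\mathbf 1_{Z'}Q'\mathbf 1_{Z'}\|$ by $4\Lambda^{4-18q}$. Together with (7) and Markov's inequality, this shows that some outcome satisfies

$$\|\mathcal T^{3q}\Pi_S\|\le\Lambda^{-13q},\qquad\|F-\Pi_SF\|_2^2\le\Lambda^{-q}.\tag{8}$$

Fix this outcome. Apply Lemma 3 to $\zeta$ and $\Pi_S$, with accuracy $\rho$, $R=13qL$ and $i=3q$. Let $F_0$ be $2B$ times the sample mean. For some outcome, the set $Z=\{|F-F_0|\ge2\lambda\}$ satisfies

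$$\|\mathbf 1_Z\Pi_S\|^2\le4\Lambda^{-q}.\tag{9}$$

*Step 4: decode.* The two samples form a list of $CKqL$ words that determines $S$ and $F_0$. For each list arising in this way, fix one function $\widetilde F$ that gives rise to it, with its set $\widetilde Z$. The list is our description of $\widetilde F$.

If $F$ has the same list, then $|F-\widetilde F|<4\lambda$ outside $Z\cup\widetilde Z$. Both functions satisfy (8) and (9) with the same $S$, so

$$\|\mathbf 1_{Z\cup\widetilde Z}(F-\widetilde F)\|_2\le10\Lambda^{-q/2}.$$

Chebyshev's inequality gives $P(|F-\widetilde F|\ge4\lambda)\le Cp$. Take $g$ to be $\widetilde F$ plus the approximation of $f_U$. □

### All levels

Adding the costs of Lemma 4 over all levels would lose a logarithm. We avoid this by charging each coefficient to only $O(L)$ levels.

**Lemma 5.** *For each $f\in\mathcal F_r$, $1\le q\le\Lambda$ and $j_0\le j\le j_1$, there is a function $g_{j,q}$, described by $m_{j,q}$ words, with*

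$$P(|f-g_{j,q}|>C\lambda_j)\le C\Lambda^{-q}\lambda_j^{-2}.\tag{10}$$

*Moreover, $\sum_{j\ge j_0}\lambda_j^2m_{j,q}\le CB^2L^2q$.*

*Proof.* Put $U_j=\emptyset$ for $j\le0$. For $j\ge1$, obtain $U_j$ by adding to $U_{j-1}$ the set that Lemma 2, with $T=[n]$, gives for $f_{U_{j-1}^c}$ at level $\lambda_j$. Then $|U_j|\le C\Lambda^{q+1}r$, and $U_1,\dots,U_j$ are described by $C\Lambda4^j$ words. With $h=\lceil\log_2\Lambda\rceil$, split

$$f=f_{U_{j-h}}+f_{U_j\setminus U_{j-h}}+f_{U_j^c}.$$

We approximate the last term by zero.

For the first term, the sets up to $U_{j-h}$ cost $C(1+4^j/\Lambda)$ words. This contributes $CB^2$ to the weighted sum. Lemma 1, with these nested sets and $\varepsilon_j=2^{-j}$, contributes $CB^2qL$. Including the lists of earlier stages in each description changes only the constant, because the weights are geometric.

Let $b_j$ be the norm of the middle term, so that $\sum_jb_j^2\le h$. If $b_j\le2^{-j}$, approximate this term by zero. Otherwise round $b_j$ up to a power of two $b$, divide the term by $b$, and apply Lemma 4 at level $\lambda_j/b$. The error is as in (10), and the cost is $C(b_j^24^jqL+\Lambda^{61})$ words. The weighted sum of these costs is at most $C(B^2hqL+\tau^2\Lambda^{61})\le CB^2L^2q$. □

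### 3.3 Sampling bound

The exceptional sets in (10) depend on $f$, so they could contain many sample points. We rule this out by chaining in $q$. The decomposition into levels follows Bourgain (2014) and Haviv and Regev (2016).

**Lemma 6.** *Let $0\le j_*\le j_0$ and $D\ge B^2$. Suppose that for all $f\in\mathcal F_r$ and $1\le q\le\Lambda$ there are descriptions satisfying (10) for $j_*\le j\le j_1$, with $\sum_j\lambda_j^2m_{j,q}\le Dq$. If $l\ge C_\delta D\Lambda L^2$, then with probability at least $1-n^{-3}$,*

$$\sup_{f\in\mathcal F_r}\big|(P_l-P)\min(|f|,\lambda_{j_*})^2\big|\le\delta .$$

*Proof.* We may take $\delta$ small. Let $q$ range over the powers of two in $[4,\Lambda]$. For the largest, the right side of (10) is below $1/n$, so the approximation holds everywhere. For the others, put

$$E_{j,q}=\{|g_{j,q}-g_{j,2q}|>2C\lambda_j\},\qquad E_j=\bigcup_qE_{j,q}.$$

Outside $E_j$ we have $|f-g_{j,4}|\le C_1L\lambda_j$. Also $P(E_{j,q})\le C\Lambda^{-q}\lambda_j^{-2}$.

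A set of measure $\alpha$ receives at least $v$ samples with probability at most $(el\alpha/v)^v$. For a set of the measure just stated, this is at most $e^{-qLv/2}$ once $v\ge Cl\Lambda^{-q/2}\lambda_j^{-2}$. A union bound over descriptions shows that, with probability at least $1-n^{-4}$, for all $f,j,q$,

$$P_l(E_{j,q})\le C\Lambda^{-q/2}\lambda_j^{-2}+\frac{C\Lambda(m_{j,q}+m_{j,2q})}{qLl}.$$

There are $O(L)$ values of $q$, so

$$\sum_j\lambda_j^2(P+P_l)(E_j)\le C/\Lambda+CD\Lambda/l.\tag{11}$$

Let $h$ be minimal with $C_1L2^{-h}\le\delta$. For $j_*\le j\le j_1-h$, put $g_j=g_{j+h,4}$ and

$$\psi_j(y)=\min(|y|,\lambda_j)^2-\min(|y|,\lambda_j/2)^2 .$$

The sum $\sum_j\psi_j(f)$ is uniformly within $\delta$ of $F=\min(|f|,\lambda_{j_*})^2$. Moreover,

$$|\psi_j(f)-\psi_j(g_j)|\le2\delta\lambda_j^2\mathbf 1_{|f|\ge\lambda_j/4}+\lambda_j^2\mathbf 1_{E_{j+h}}.$$

The first terms sum to at most $C\delta F$. By (11), the second terms have total mean at most $\delta$ under both $P$ and $P_l$.

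Finally, $0\le\psi_j\le\lambda_j^2$. Bernstein's inequality and another union bound give, with probability at least $1-n^{-4}$, for all $f$ and $j$,

$$|(P_l-P)\psi_j(g_j)|\le\delta P\psi_j(g_j)+\frac{C\lambda_j^2m_{j+h,4}\Lambda}{\delta l}.$$

Summing yields $|P_lF-PF|\le C\delta(1+P_lF)$. Since $PF\le1$, rescaling $\delta$ finishes the proof. □

Lemmas 5 and 6 together prove our first general bound.

**Theorem 3.** *Let $V$ be any unitary matrix, with coherence $\mu$. If $l\ge C_\delta\,\mu^2r\log n\,(\log\log n)^4$, then with probability at least $1-n^{-3}$,*

$$\sup_{f\in\mathcal F_r}\big|(P_l-P)\min(|f|,\tau)^2\big|\le\delta .$$

### 3.4 The threshold

Only the $O(L)$ levels above $\tau$ remain. Block coherence limits how many points of a small sample a peak can cover. To turn this into concentration for a larger sample, we use the solution of Talagrand's conjecture on selector processes, specialized to sets.

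**Theorem 4** (Park and Pham, 2024)**.** *Let $\mathcal H$ be a family of subsets of $[l]$, and let $X_\alpha$ contain each index independently with probability $\alpha$. Put $u=1+\mathbb E\max_{T\in\mathcal H}|T\cap X_\alpha|$. There is a family $\mathcal G$ with $\sum_{I\in\mathcal G}\alpha^{|I|}\le\frac12$ such that every $X$ with $\max_{T\in\mathcal H}|T\cap X|\ge C_0u$ contains a member of $\mathcal G$. Here $C_0$ is absolute.*

**Lemma 7.** *In this setting, let $\alpha\le\frac12$ and $0<\delta<1$. There are at most $\alpha^{-C_\delta u}$ sets, each of size at most $u\alpha^{-C_\delta}$, such that every $T\in\mathcal H$ satisfies $|T\setminus A|\le\delta|T|+C_\delta u$ for one of these sets $A$.*

*Proof.* Let $m=\lceil C'u\rceil$, with $C'$ large in terms of $\delta$. Let $\mathcal I$ consist of the disjoint unions of members of $\mathcal G$ that have size at most $m$, including the empty union. Then $\sum_{I\in\mathcal I}\alpha^{|I|}\le e^{1/2}$, so $|\mathcal I|\le2\alpha^{-m}$. By repeated use of Theorem 4, every $m$-subset of a member of $\mathcal H$ becomes a member of $\mathcal I$ after fewer than $C_0u$ deletions.

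Let $N(J)$ count the members of $\mathcal I$ that contain $J$, and put $\gamma=\alpha^{24/\delta}$. Define

$$A(J)=\{a:N(J\cup\{a\})\ge\gamma N(J)\}$$

if $N(J)>0$, and $A(J)=\emptyset$ otherwise. There are at most $1+2(2/\alpha)^m$ such sets, each of size at most $m/\gamma$.

The claim is trivial for $|T|\le2m/\delta$. Suppose that $T$ is larger and that every $A(J)$ misses more than $\delta|T|$ of its elements. Draw $m$ elements of $T$ in order, without replacement, and fix a set of fewer than $C_0u$ positions to skip. Start from $J=\emptyset$, and add each unskipped element to $J$ if it lies outside the current $A(J)$.

Each unskipped position causes an addition with conditional probability at least $\delta/2$. So there are at least $\delta m/8$ additions, except with probability $e^{-c\delta m}$. For large $C'$ there are fewer than $e^{c\delta m}$ choices of skipped positions, so some draw has this property for all of them.

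For that draw, skip the deletions that leave a member of $\mathcal I$. The final $J$ then satisfies $1\le N(J)\le\gamma^{\delta m/8}|\mathcal I|<1$, a contradiction. □

We can now determine the threshold of every basis of bounded coherence.

**Theorem 5.** *Let $V$ be unitary with coherence at most $\mu_0$ and block coherence $\bar\mu=\bar\mu(V,r)$. If $l\ge C_{\delta,\mu_0}\,r(\log n+\bar\mu^2)(\log\log n)^4$, then*

$$\mathbb E\sup_{f\in\mathcal F_r}\big|P_l|f|^2-P|f|^2\big|\le\delta .$$

*Moreover, for $2\le r\le\sqrt n$,*

$$c_{\mu_0}\,r(\log n+\bar\mu^2)\ \le\ l^*(V,r)\ \le\ C_{\mu_0}\,r(\log n+\bar\mu^2)(\log\log n)^4 .$$

*Proof.* Constants may depend on $\mu_0$, and we may take $\delta$ small. Let $\Delta$ denote the expectation. It is nonincreasing in $l$ by Jensen's inequality, so we take the least admissible $l$. Then $\alpha=r/l$ satisfies $\log(1/\alpha)\le CL$.

Apply Theorem 3, with accuracy 1, to $l_0=\lceil CB^2\Lambda L^4\rceil\ge r$ samples. With probability at least $1-n^{-3}$, no $f\in\mathcal F_r$ has modulus at least $\tau/2$ at more than $8l_0/\tau^2\le t$ of them. For $j<j_0$, Definition 1 therefore gives

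$$\mathbb E\max_f\#\{i\le r:|f(a_i)|\ge\lambda_j/4\}\le1+16r\bar\mu^2/\lambda_j^2 .$$

Condition on $a_1,\dots,a_l$, and apply Lemma 7 to the sets $T_{f,j}=\{i\le l:|f(a_i)|\ge\lambda_j/4\}$. Call the resulting parameter $u_j$. Splitting $X_\alpha$ into blocks of size at most $r$ shows that $\mathbb Eu_j\le C(1+r\bar\mu^2/\lambda_j^2)$. In particular $\mathbb E\log u_j\le CL$.

On the set $A$ assigned to $T_{f,j}$, Lemma 1 approximates $f$ within $\delta\lambda_j$ by a function $g$ that is determined by $C_\delta4^j\Lambda$ pairs. Their rows belong to $A$. So the vectors $v=(\psi_j(g(a_i))\mathbf 1_{i\in A})_{i\le l}$ form a family of size at most $e^{H_j}$, where

$$H_j=C_\delta\big(u_jL+4^j\Lambda(L+\log u_j)\big).$$

Each $v$ is bounded by $\lambda_j^2$, is supported in $T_{f,j}$, and satisfies

$$\sum_i|\psi_j(f(a_i))-v_i|\le3\delta\lambda_j^2|T_{f,j}|+C_\delta\lambda_j^2u_j .$$

For independent signs $\epsilon_i$, the exponential moment at $2\delta/\lambda_j^2$ gives

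$$\mathbb E_\epsilon\max_v\Big(\Big|\sum_i\epsilon_iv_i\Big|-\delta\lambda_j^2|\operatorname{supp}v|\Big)\le C\lambda_j^2H_j/\delta .$$

Now $\sum_{j<j_0}\psi_j(f)=(|f|^2-\tau^2)_+$ and $\sum_j\lambda_j^2|T_{f,j}|\le Cl\,P_l|f|^2$. Symmetrization for this part, and Theorem 3 for the clipped part, yield

$$\Delta\le C\delta(1+\Delta)+C_\delta\,r(\Lambda+\bar\mu^2)L^2/l .$$

Rescaling $\delta$ proves the first claim. Markov's inequality gives the upper bound on $l^*$.

Conversely, let $l=l^*$. A $\frac12$-isometric sample has $l\ge r$ and $l\ge cr\log(n/r)$ (Foucart and Rauhut, 2013, Ch. 10). The variable $M=\sup_f\sum_{i\le l}|f(a_i)|^2$ exceeds $3l/2$ with probability at most $\frac12$.

Read the sample in order, and start a new block whenever the supremum over the current block exceeds $3l/2$. Each block contributes at most $3l/2+B^2$, and $k$ blocks are completed with probability at most $2^{-k}$. Hence $r\bar\mu^2\le\mathbb EM\le3l+2B^2\le Cl$. □

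With $16r$ in place of $r$, Theorem 5 supplies the hypotheses of Theorem 1. One sample of columns then serves every PSD matrix with eigenbasis $V$.

## 4 Examples

### 4.1 Bases with a weak uncertainty principle

Every $f\in\mathcal F_r$ satisfies $P|f|^4\le\mu^2r$, with equality for (1). For the lower isometry bound, a polylogarithmic saving over this trivial estimate is already enough. By comparison, fourth-moment arguments such as that of Oliveira (2016) multiply the sample size by the fourth moment itself.

**Corollary 1.** *Suppose that $P|f|^4\le\mu^2r/\Lambda^{65}$ on $\mathcal F_r$, and let $l\ge C\mu^2r\Lambda L^4$. With probability at least $1-1/n$, we have $P_l|f|^2\ge\frac12P|f|^2$ on $\mathcal F_r$ and $P_l|\phi_s|^2\le2$ for all $s$.*

*Proof.* Clipping reduces $P|f|^2$ by at most $P|f|^4/\tau^2\le4/\Lambda$. Apply Theorem 3 with $\delta=\frac14$ to functions of norm 1. The last assertion follows from Chernoff's bound. □

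### 4.2 Fourier bases

For characters, the peaks can be counted by additive combinatorics. A *convex coset progression* of dimension $d$ is a set $H+\varphi(\mathbb Z^d\cap Q)$, where $H$ is a subgroup, $\varphi$ is a homomorphism, and $Q$ is a symmetric convex body.

**Theorem 6** (Raghavan, 2025, Thm. 1.4)**.** *If $|A+A|\le e^y|A|$ in an abelian group, with $y\ge2$, then $A$ is covered by at most $e^d$ translates of a convex coset progression of dimension at most $d$ and size at most $e^d|A|$, where $d=Cy\log y$.*

We also use three older results.

* If $A$ has at least $e^{-y}|A|^3$ solutions of $a+b=c+d$, with $y\ge1$, then some $A'\subseteq A$ has $|A'|\ge e^{-Cy}|A|$ and $|A'+A'|\le e^{Cy}|A'|$. This is the Balog–Szemerédi–Gowers theorem (see Tao and Vu, 2006).
* The set $\mathbb Z^d\cap Q$ contains a symmetric generalized arithmetic progression of rank at most $d$ and relative size at least $(2d)^{-Cd}$ (Tao and Vu, 2008). By Ruzsa's covering lemma, it is covered by $(2d)^{Cd}$ translates of that progression.
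* In an abelian group of prime power order, the numbers of subgroups of successive orders form a symmetric unimodal sequence (Butler, 1987).

**Theorem 7.** *Let $V$ be the Fourier matrix of any abelian group of order $n$, let $2\le r\le\sqrt n$, and let $N_r$ be the number of subgroups of order at most $r$. Then*

$$c\,L^{-1}\,r\log(nN_r)\ \le\ l^*(V,r)\ \le\ C\,L^6\,r\log(nN_r).$$

*Proof. Upper bound.* Here $\mu=1$. Fix $q$ and a level $\lambda>\tau$, so that $K\le\Lambda^{64}$. Let $A$ be heavy, and take $w$ as in Lemma 2 with $T=[n]$. Some $r$ characters have $\sum|\hat w(s)|^2\ge\lambda^2$, so $\sum_s|\hat w(s)|^4\ge\lambda^4/r$. Expanding the fourth power shows that $A$ has at least

$$P(A)\lambda^4|A|^3/r\ge e^{-CqL}|A|^3$$

additive quadruples.

The results above give a translate $T$ of $H+\Gamma$, with $H$ a subgroup and $\Gamma$ a progression of rank $d\le CqL^2$, such that

$$|A\cap T|\ge e^{-u}\max(|A|,|T|),\qquad u=CqL^3 .$$

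The translate and $\Gamma$ take $O(d+1)$ words. It remains to describe $H$.

The group $H'$ generated by $H$ and the generators of $\Gamma$ has index at most $n/|T|\le e^{2u}r$. Its annihilator is therefore generated by a subgroup of order at most $r$ and $O(u)$ further characters. Also, $H'/H$ has $d$ generators, so $H$ is the common kernel in $H'$ of $d$ characters. Thus $T$ is described by $C(u+\Lambda^{-1}\log N_r)$ words.

Lemma 2 and (3) now give (10) at this level with $CK(u+\Lambda^{-1}\log N_r)$ words. There are $O(L)$ such levels, and Lemma 5 covers the others. Apply Lemma 6 with $j_*=0$ and $D=Cr(L^4+L\Lambda^{-1}\log N_r)$.

*Lower bound.* We adapt the second moment argument of Błasiok *et al.* (2019). Since $l^*\ge cr\Lambda$, we may assume that $\log N_r\ge C_2\Lambda L$ for a large constant $C_2$. As $N_r\le n^{\log_2r}$, this makes $r$ large.

Choose an order $k\le r$ shared by at least $N_r/n$ subgroups. Let $n_*$ be the least divisor of $n$ whose square is a multiple of $n$. By Butler's theorem, applied to each prime, we may take $k$ maximal under divisibility among the divisors of $n_*$ that are at most $r$. Since $n_*\ge r$, some prime $m$ dividing $n/k$ exceeds $v=\lfloor r/k\rfloor$.

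For each group $H$ of $k$ characters, choose a character $\gamma$ of order $m$ modulo $H$, and put

$$f_H=(kv)^{-1/2}\sum_{\chi\in H}\sum_{0\le i<v}\chi\gamma^i\in\mathcal F_r .$$

This function has norm 1 and is supported on $H^\perp$. There $\gamma=e^{2\pi\mathrm i\theta}$, with $|\theta|\le\frac12$, is uniform on the $m$th roots of unity, and $|f_H|^2\le k/(4v\theta^2)$.

Let $A_H$ be the part of $H^\perp$ on which $|\theta|\le100/v$. Its measure $\alpha\le C/r$ does not depend on $H$, and $P(|f_H|^2\mathbf 1_{A_H^c})\le1/198$.

Suppose that $P(A_H\cap A_{H'})>\alpha\Lambda^{-3}$. The set $A_H$ is a union of cosets of $\langle H,\gamma\rangle^\perp$, so $\langle H,\gamma\rangle$ has index at most $\Lambda^3$ in $H_1=\langle H,\gamma,H'\rangle$. The index of $H'$ in $H_1$ is $m$ times this index. Both indices have $O(L)$ prime factors, which leaves at most $n^{CL}$ choices of $H'$. We can therefore select at least $N_r^{1/2}$ groups whose sets $A_H$ have pairwise intersections of measure at most $\alpha\Lambda^{-3}$.

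Let $l\le cr\log N_r$. For each selected $H$, consider the event that the sample misses $A_H$ and $P_l|f_H|^2<\frac12$. By Markov's inequality, it has probability at least $0.98(1-\alpha)^l$. Two such events occur together with probability at most

$$(1-2\alpha+\alpha\Lambda^{-3})^l\le(1+o(1))(1-\alpha)^{2l},$$

because $\alpha l=O(\Lambda^2)$. For small $c$, the expected number of events tends to infinity. By the second moment inequality, one of them occurs with probability above $0.9$, and then the sample is not $\frac12$-isometric. □

For example, the group $\mathbb Z_m^d$ has $\log(nN_r)\asymp d\log(mr)$. Up to powers of $\log\log n$, the $d$-dimensional discrete Fourier transform of any side length $m$ therefore has threshold $rd\log(mr)$. For $m=2$ this agrees with the Hadamard bounds. For $d=1$ it agrees with the conjectured order $r\log n$ discussed by Błasiok *et al.* (2019).

## 5 Conclusion and future work

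We have shown that the sampling threshold of an incoherent basis is governed by two terms: the Gaussian rate $r\log n$, and the norms of blocks with polylogarithmically many rows. This gives a two-sided criterion for an individual basis, Nyström guarantees for all spectra at once, and a formula for all finite abelian groups.

Our upper and lower bounds differ by powers of $\log\log n$, and we have not shown that these can be removed. The exponents of $\log n$ in the definitions of $\tau$ and $t$ are not optimized, so the results are asymptotic. It would also be useful to estimate block coherence in polynomial time.
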